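# Block Sparse Dynamic Recovery with Unequal Time Constants: The Exact Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic system D-BSS solves the Group-lasso problem with a network of leaky integrators sharing one time constant. This paper asks whether it still works when each node has its own constant. Let $\Phi$ be the measurement matrix, let $\kappa$ be the largest ratio of two time constants in the same block, and put
$$L^*(\kappa)=3+\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2 .$$
If $\|\Phi\|^2<L^*(\kappa)$, every output converges exponentially to a minimizer. At equality, every output approaches the set of minimizers. Time constants in different blocks may be arbitrarily far apart. The threshold is exact in the worst case: for every block length at least two and every larger value of $\|\Phi\|^2$, there is a strictly convex problem on which the system, started from zero, approaches a nonconstant periodic orbit.

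*Keywords:* Block Structured Sparsity, Dynamic System, Time Constant Mismatch, Zames–Falb Multiplier

## 1. Introduction

Sparse recovery seeks a signal $a\in\mathbb R^N$ from measurements $y=\Phi a+\varepsilon$, with $\Phi\in\mathbb R^{M\times N}$ and $\varepsilon$ a noise term. When the nonzero entries come in blocks $a[1],\dots,a[l]$ of length $m$, a standard estimate is the Group-lasso [1], which minimizes
$$V_b(a)=\tfrac12\|y-\Phi a\|^2+\lambda\sum_{s=1}^l\|a[s]\|,\qquad\lambda>0. \tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm.

Analog solvers for such problems promise high speed at low power. The *Locally Competitive Algorithm* (LCA) [2, 3] treats $m=1$. Its block version appears in [4], and Ren et al. [5] analyze it under the name D-BSS. Its convergence for every $\Phi$ also follows from a theorem of Abbas and Attouch [6, Theorem 1.8]. Contraction estimates for networks with coordinatewise activations are given in [7].

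However, these works give all nodes the same time constant, which a circuit can only approximate. Two cases of unequal constants are covered by classical arguments. **Energy descent**, as in Hopfield [8], applies when the constants agree inside each block, and hence always applies to LCA. **Monotonicity** applies to arbitrary constants when $\|\Phi\|^2\le4$ (Remark 1); the same number appears in [6] for the related proximal-gradient flow. For blocks, the first argument fails under the slightest mismatch. The second is unavailable for unit-norm columns once $N>4M$. To our knowledge, the remaining range has not been studied.

The contributions of this paper are as follows. Firstly, we prove global exponential convergence for $\|\Phi\|^2<L^*(\kappa)$, without restricted isometry, uniqueness or a margin at the threshold. We also prove convergence to the solution set at equality. Secondly, for $m\ge2$ and every larger norm, we construct a matrix with orthonormal, nearly incoherent blocks on which D-BSS oscillates forever. The two classical cases are the ends of this curve: $L^*(\kappa)\to\infty$ as $\kappa\to1$, and $L^*(\kappa)\to4$ as $\kappa\to\infty$.

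The convergence proof follows the multiplier method of Zames and Falb [9], in its form for gradients of convex functions [10]; see also [11]. The new ingredient is an explicit multiplier of fractional order. Its scale invariance lets one estimate serve blocks of arbitrarily different speeds, and a polynomial identity shows that it reaches the exact threshold.

Section 2 presents the system and Section 3 contains the analysis. Section 4 gives examples, and Section 5 concludes.

## 2. Dynamic Recovery with Unequal Time Constants

### *2.1. Block Thresholding*

For $x\in\mathbb R^N$, let $z[s]$ be the projection of $x[s]$ onto the ball of radius $\lambda$. The thresholding function is $a=h(x)=x-z$, that is,
$$a[s]=\bigl(1-\lambda/\|x[s]\|\bigr)_+\,x[s].$$
It is the proximal map of the penalty in (1). Thus $a=h(a+z)$ exactly when $z$ is a subgradient of the penalty at $a$.

If $a[s]\ne0$, then $z[s]=\lambda a[s]/\|a[s]\|$. Hence $\langle a[s],z[s]\rangle=\lambda\|a[s]\|$ always holds, and
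$$\langle a[s],z[s]-z'\rangle\ \ge\ \frac{\|a[s]\|}{2\lambda}\,\|z[s]-z'\|^2\qquad\text{whenever }\|z'\|\le\lambda. \tag{2}$$

### *2.2. Dynamic Approach*

Let $T=\operatorname{diag}(\tau_1,\dots,\tau_N)$ with all $\tau_n>0$, and let $G=\Phi^\top\Phi$. We study
$$T\dot x=-F(x),\qquad F(x)=x+(G-I)h(x)-\Phi^\top y,\qquad a=h(x). \tag{3}$$
The map $F$ is globally Lipschitz, so solutions exist for all time. When $T$ is a multiple of $I$, this is D-BSS. Define the *mismatch*
$$\kappa(T)=\max\{\tau_n/\tau_{n'}:\ n,n'\text{ in the same block}\},$$
and set $L^*(1)=\infty$.

The energy computation of [5] now gives $\dot V_b=-\dot x^\top TH\dot x$, with $H$ the Jacobian of $h$. On an active block,
$$H_s=ee^\top+\bigl(1-\lambda/\|x[s]\|\bigr)(I-ee^\top),\qquad e=x[s]/\|x[s]\|. \tag{4}$$
Just above the threshold, $H_s$ is close to $ee^\top$. The symmetric part of $TH$ is then indefinite unless $e$ is an eigenvector of the corresponding block of $T$. So the energy can increase.

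Theorem 1 (Section 3.3) shows exponential convergence below $L^*$ nonetheless. Theorem 2 (Section 3.4) treats equality, and Theorem 3 (Section 3.5) gives the oscillating systems.

## 3. Theoretical Analysis: Convergence and Oscillation

The letters $c,C$ denote positive constants that may change from line to line.

### *3.1. Equilibria and an Error Bound*

Let $\mathcal A$ be the set of minimizers of (1), and let $\mathcal E$ be the set of equilibria of (3).

**Lemma 1.** *The vector $\hat z=\Phi^\top(y-\Phi\hat a)$ is the same for all $\hat a\in\mathcal A$, and $h(\hat a+\hat z)=\hat a$. The set $\mathcal E=\mathcal A+\hat z$ is nonempty, compact and convex. Moreover, there is a compact set that every trajectory of (3) enters and never leaves.*

*Proof.* The function $V_b$ is convex and coercive. Its quadratic term is strictly convex in $\Phi a$, so $\Phi\hat a$ is constant on $\mathcal A$. The equation $F(x)=0$ reads $z=\Phi^\top(y-\Phi a)$, which is the optimality condition of (1). This proves the claims on $\mathcal E$.

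Next, $F(x)=z+\Phi^\top(\Phi x-\Phi z-y)$ and $z$ is bounded. Hence
$$\langle x,F(x)\rangle\ge\langle x,z\rangle-\tfrac14\|\Phi z+y\|^2\ge\lambda\|x\|-C.$$
So $x^\top Tx$ decreases at least at unit speed outside a large sublevel set of this function. □

The following error bound is essentially due to Tseng [12]. We include a short proof of the form we need.

**Lemma 2.** *On every bounded set, $\operatorname{dist}(x,\mathcal E)\le C\|F(x)\|$.*

*Proof.* Put $\mathcal C_s=\mathbb R_+\hat z[s]$ if $\|\hat z[s]\|=\lambda$, and $\mathcal C_s=\{0\}$ otherwise. Their product $\mathcal C$ is polyhedral. Let $\hat a$ be the point of $\mathcal A$ nearest to $a=h(x)$. Then $\mathcal A=\{a'\in\mathcal C:\Phi a'=\Phi\hat a\}$, and
$$\langle F(x),a-\hat a\rangle=\|\Phi(a-\hat a)\|^2+\langle a,z-\hat z\rangle+\langle\hat a,\hat z-z\rangle .$$
The last term is nonnegative by (2).

If $\|\hat z[s]\|<\lambda$, block $s$ contributes at least $(\lambda-\|\hat z[s]\|)\|a[s]\|$ to the middle term. Otherwise we combine (2) with $\operatorname{dist}(a[s],\mathcal C_s)\le\|a[s]\|\,\|z[s]-\hat z[s]\|/\lambda$. Since $a$ is bounded, the contribution is at least $c\operatorname{dist}(a[s],\mathcal C_s)^2$ in both cases.

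By Hoffman's bound [13], the distance to a nonempty intersection of two polyhedra is at most a constant times the sum of the distances to them. Therefore
$$\|a-\hat a\|^2\le C\bigl(\|\Phi(a-\hat a)\|^2+\operatorname{dist}(a,\mathcal C)^2\bigr)\le C\|F(x)\|\,\|a-\hat a\|.$$
The identity $z-\hat z=F(x)-G(a-\hat a)$ completes the proof. □

### *3.2. A Fractional Multiplier*

In this subsection we fix $\kappa>1$ such that
$$\kappa(T)\le\kappa,\qquad\|\Phi\|^2\le L^*(\kappa). \tag{5}$$
Define
$$\sigma=\sqrt\kappa,\qquad\beta=\frac1{\sigma+\sigma^{-1}-1},\qquad k=\sqrt{\frac{\beta(1+\beta)}2},\qquad\nu=\frac2\pi\arctan k .$$
Then $0<\beta<1$, $0<\nu<\frac12$ and $L^*(\kappa)=4/(1-\beta)$.

Let $\theta_s$ be the geometric mean of the smallest and largest time constants of block $s$. Thus $\tau_n/\theta_s\in[\sigma^{-1},\sigma]$ on that block. The multiplier $\Pi(\omega)$ is the diagonal matrix whose entries on block $s$ all equal
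$$\Pi_s(\omega)=\frac{(-i\omega)^\nu}{\cos(\pi\nu/2)}\,(1+i\beta\theta_s\omega)+(1-\beta)\sqrt{\beta k\theta_s}\;|\omega|^{\nu+1/2},\qquad\omega\in\mathbb R, \tag{6}$$
with the principal branch of the power.

A *test path* is a Lipschitz map $\xi:\mathbb R\to\mathbb R^N$ that equals one equilibrium $\hat x=\hat a+\hat z$ outside a bounded interval. Along it we write
$$a=h(\xi),\quad z=\xi-a,\quad p=a-\hat a,\quad q=z-\hat z,\quad f=T\dot\xi+F(\xi).$$
The residual $f$ vanishes where $\xi$ solves (3). A tilde denotes the Fourier transform, $\tilde p(\omega)=\int p(t)e^{-i\omega t}dt$.

Since $F(\xi)=q+Gp$, we have
$$(I+i\omega T)(\tilde p+\tilde q)=(I-G)\tilde p+\tilde f. \tag{7}$$
Put $D=\Pi(I+i\omega T)^{-1}$ and $K=\Pi-D+DG$. Multiplying (7) by $\tilde p^*D$ and integrating gives
$$\int\operatorname{Re}(\tilde p^*\Pi\tilde q)\,d\omega+\int\operatorname{Re}(\tilde p^*K\tilde p)\,d\omega=\int\operatorname{Re}(\tilde p^*D\tilde f)\,d\omega. \tag{8}$$
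By (6), $\|D(\omega)\|\le C|\omega|^\nu$. All three integrals converge absolutely, because $p,q\in H^1(\mathbb R)$ and $f\in L^2(\mathbb R)$. The next two lemmas show that both terms on the left are nonnegative.

**Lemma 3.** *For every test path, with $c$ independent of the path,*
$$\int\operatorname{Re}(\tilde p^*\Pi\tilde q)\,d\omega\ \ge\ c\int_0^1\!\!\int_{\mathbb R}\langle a(t),z(t)-z(t+r)\rangle\,dt\,dr\ \ge\ 0 .$$

*Proof.* Let $J_s(r)=\int\langle a[s](t),z[s](t)-z[s](t+r)\rangle\,dt$. The integrand is nonnegative by (2). Since $\int(z(t)-z(t+r))\,dt=0$, we may replace $a,z$ by $p,q$. With $g_s=\tilde p[s]^*\tilde q[s]$, Parseval's formula gives
$$2\pi J_s(r)=\int\operatorname{Re}\bigl[(1-e^{i\omega r})g_s(\omega)\bigr]d\omega .$$
As $(1+\omega^2)g_s$ is integrable, $J_s$ is differentiable. It has a minimum at $r=0$, so $\int\operatorname{Re}[i\omega g_s]\,d\omega=0$.

We now use the standard representations, with $c_1,c_2,c_3>0$:
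$$\begin{aligned}
(-i\omega)^\nu&=c_1\int_0^\infty(1-e^{i\omega r})\,r^{-1-\nu}\,dr,\\
i\omega(-i\omega)^\nu&=c_2\int_0^\infty(1-e^{i\omega r}+i\omega r)\,r^{-2-\nu}\,dr,\\
|\omega|^{\nu+1/2}&=c_3\int_{\mathbb R}(1-e^{i\omega r})\,|r|^{-\nu-3/2}\,dr .
\end{aligned}$$
Because $0<\nu<\frac12$, the integrals of the absolute values are $O(1+\omega^2)$, and Fubini's theorem applies. Paired with $g_s$, each of the three functions therefore gives an integral of $J_s$ against a positive weight. The function $\Pi_s$ is a positive combination of the three, and the first weight is bounded below on $(0,1]$. Summing over $s$ proves the lemma. □

**Lemma 4.** *Under (5), $\operatorname{Re}(\zeta^*K(\omega)\zeta)\ge0$ for all $\omega\in\mathbb R$ and $\zeta\in\mathbb C^N$. Moreover,*
$$\operatorname{Re}(\zeta^*K(\omega)\zeta)\ge c\,|\omega|^{1+\nu}\|\zeta\|^2 \tag{9}$$
*for all $\omega$ outside a compact subset of $\mathbb R\setminus\{0\}$. If $\kappa(T)<\kappa$, then (9) holds for all $\omega$.*

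*Proof.* Since $K(0)=0$ and $K(-\omega)=\overline{K(\omega)}$, we may take $\omega>0$. Let $\mu_n$ and $d_n$ be the diagonal entries of $\omega^{-\nu}\Pi$ and $\omega^{-\nu}D$. Put $\Delta=\operatorname{diag}(d_n-(1-ik))$. Then
$$\omega^{-\nu}\operatorname{Re}(\zeta^*DG\zeta)\ge\|\Phi\zeta\|^2-\|\Delta^*\zeta\|\,\|\Phi\|\,\|\Phi\zeta\|\ge-\tfrac14\|\Phi\|^2\|\Delta^*\zeta\|^2 .$$
As $\|\Phi\|^2\le4/(1-\beta)$, it follows that
$$\operatorname{Re}(\zeta^*K\zeta)\ge\omega^\nu\sum_nQ_n|\zeta_n|^2,\qquad Q_n=\operatorname{Re}(\mu_n-d_n)-\frac{|d_n-(1-ik)|^2}{1-\beta}. \tag{10}$$

Fix a node $n$ in block $s$ and drop the index $n$. Set
$$\rho=\frac{\tau_n}{\theta_s},\quad w=\theta_s\omega,\quad v=\sqrt{\frac{kw}\beta},\quad u=\frac{2\beta}{1+\beta},\quad\gamma=\frac{u+\beta^2}{1-\beta}.$$
Then $kw=\beta v^2$ and $w^2=uv^4$, while
$$\mu=(1-ik)(1+i\beta w)+\beta(1-\beta)v,\qquad d=\frac\mu{1+i\rho w}.$$
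Consequently,
$$\begin{aligned}
(1+\rho^2w^2)\operatorname{Re}(\mu-d)&=\rho^2w^2\operatorname{Re}\mu-\rho w\operatorname{Im}\mu\\
&=u\rho^2v^4\bigl(1+\beta(1-\beta)v+\beta^2v^2\bigr)+\beta\rho v^2(1-uv^2),\\
(1+\rho^2w^2)\,|d-(1-ik)|^2&=\beta^2v^2\bigl(1-\beta-(\rho-\beta)v\bigr)^2+u(\rho-\beta)^2v^4 .
\end{aligned}$$
Thus $Q=\beta^2v^2P/(1+u\rho^2v^4)$, where
$$P=u\rho^2v^4+2(1-u)\rho^2v^3+\frac{u\rho(\rho-\beta)-\gamma(\rho-\beta)^2}{\beta^2}\,v^2+2(\rho-\beta)v+\frac\rho\beta-1+\beta .$$

The key step is the identity
$$\begin{aligned}P={}&(v-1)^2\bigl[u\rho^2v^2+2\rho^2v+(1-\beta)\rho^2+\beta\rho\bigr]\\&+(\sigma-\rho)(\rho-\sigma^{-1})\bigl[1-\beta+2\beta v+\gamma v^2\bigr].\end{aligned} \tag{11}$$
To check it, substitute $(\sigma-\rho)(\rho-\sigma^{-1})=(1+\beta^{-1})\rho-1-\rho^2$. The coefficients of $v^4,v^3,v,1$ then agree directly. In the coefficient of $v^2$, the terms free of $\rho$ both equal $-\gamma$. The terms in $\rho$ agree because $\gamma(1-\beta)=u+\beta^2$. The terms in $\rho^2$ agree because $(\gamma-u)(1-\beta^2)=\beta^2(3+\beta)$.

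Both brackets in (11) are positive for $v\ge0$, and $\sigma^{-1}\le\rho\le\sigma$. So $P\ge0$, with equality only if $v=1$ and $\rho=\sigma^{\pm1}$. Furthermore, $P/(1+u\rho^2v^4)$ is continuous on $v\ge0$ and tends to $1$ as $v\to\infty$. Since $v^2$ is a positive multiple of $\omega$, all the claims follow from (10). □

Finally, we measure residuals by the norm
$$\|f\|_*^2=\int\bigl(1+|\omega|^{\nu-1}\bigr)\|\tilde f(\omega)\|^2d\omega .$$
Suppose that $g$ is bounded by $b$ and supported in an interval of length $R\ge1$. Then $\|\tilde g\|\le bR$ and $\int\|\tilde g\|^2\le2\pi b^2R$. Splitting the integral at $|\omega|=1/R$ gives
$$\|g\|_*^2\le Cb^2R^{2-\nu}. \tag{12}$$

### *3.3. Exponential Convergence Below the Threshold*

**Theorem 1.** *Suppose that $\|\Phi\|^2<L^*(\kappa(T))$. For every $y$ and $\lambda>0$ there is $\alpha>0$ such that each solution of (3) satisfies*
$$\|x(t)-\hat x\|+\|a(t)-\hat a\|=O(e^{-\alpha t})$$
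*for some equilibrium $\hat x$, where $\hat a=h(\hat x)$ minimizes (1).*

*Proof.* Choose $\kappa>\kappa(T)$ satisfying (5), so that (9) holds at all frequencies. For a test path, (8) and Lemmas 3 and 4 give
$$c\int|\omega|^{1+\nu}\|\tilde p\|^2d\omega\le C\int|\omega|^\nu\|\tilde p\|\,\|\tilde f\|\,d\omega .$$
By the Cauchy–Schwarz inequality, $\int|\omega|^{1+\nu}\|\tilde p\|^2d\omega\le C\|f\|_*^2$. By (7), the transform of $\dot\xi$ has norm at most $C\min(|\omega|,1)(\|\tilde p\|+\|\tilde f\|)$. Since $\min(\omega^2,1)\le|\omega|^{1+\nu}$, we obtain
$$\int\|\dot\xi\|^2dt\le C\|f\|_*^2, \tag{13}$$
with $C$ independent of the path.

Now take a solution $x$ and times $t_0<t_1$. Let $\hat x_j$ be the point of $\mathcal E$ nearest to $x(t_j)$, and let $R\ge1$. Build a test path that equals $\hat x_0$ outside the following four consecutive pieces:

1. a segment from $\hat x_0$ to $x(t_0)$, traversed in unit time;
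2. the solution $x$ on $[t_0,t_1]$;
3. a segment from $x(t_1)$ to $\hat x_1$, traversed in unit time;
4. a segment from $\hat x_1$ to $\hat x_0$, traversed in time $R$.

On the first and third pieces, $\|f\|$ is at most $C\operatorname{dist}(x(t_0),\mathcal E)$ and $C\operatorname{dist}(x(t_1),\mathcal E)$ respectively. On the second, $f=0$. The fourth lies in the convex set $\mathcal E$, so $\|f\|\le C/R$ there. By (12), this last part of $f$ has squared norm $O(R^{-\nu})$. Letting $R\to\infty$ in (13) yields
$$\int_{t_0}^{t_1}\|\dot x\|^2dt\le C\bigl(\operatorname{dist}(x(t_0),\mathcal E)^2+\operatorname{dist}(x(t_1),\mathcal E)^2\bigr). \tag{14}$$

The trajectory is bounded, so $U(t)=\int_t^\infty\|\dot x\|^2$ is finite. Once $x$ is in the compact set of Lemma 1, Lemma 2 gives $\operatorname{dist}(x,\mathcal E)\le C\|\dot x\|$. Let $t_1\to\infty$ in (14) along a sequence on which $\dot x\to0$. For all large $t$ we get
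$$U(t)\le C\|\dot x(t)\|^2=-C\,\dot U(t),$$
with $C$ independent of $x(0)$. Hence $U(t)=O(e^{-2\alpha t})$ with $\alpha=1/(2C)$.

It follows that $\int_t^\infty\|\dot x\|\le\sum_{j\ge0}U(t+j)^{1/2}=O(e^{-\alpha t})$. So $x$ converges at this rate, and its limit is an equilibrium. The same rate holds for $a$, since $h$ is Lipschitz. □

**Remark 1.** Suppose that $\|\Phi\|^2\le4$. For two states, let $p,q$ be the differences of their $a$ and $z$ parts. Then $\langle p,q\rangle\ge0$ by (2), so $\langle p+q,q+Gp\rangle\ge(\|q\|-\|\Phi p\|)^2$. Thus $F$ is monotone, and the flow is nonexpansive in the norm defined by $T$. For small mismatch, Theorem 1 allows much larger matrices, since $L^*(\kappa)\sim16/(\kappa-1)^2$ as $\kappa\to1$.

### *3.4. Convergence at the Threshold*

**Theorem 2.** *Suppose that $\kappa(T)>1$ and $\|\Phi\|^2=L^*(\kappa(T))$. Then every solution of (3) satisfies $\operatorname{dist}(x(t),\mathcal E)\to0$ and $\operatorname{dist}(a(t),\mathcal A)\to0$.*

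*Proof.* Take $\kappa=\kappa(T)$. Join both ends of $x|_{[0,t_1]}$ to a fixed equilibrium by segments traversed in unit time. For this test path, $\|p\|_{L^\infty}$, $\|f\|_{L^1}$ and $\|f\|_*$ are bounded independently of $t_1$.

Choose a smooth $\chi:\mathbb R\to[0,1]$, compactly supported away from $0$, that equals $1$ on the exceptional set of Lemma 4. Then $\chi D$ is the transform of an integrable kernel, so
$$\Bigl|\int\tilde p^*\chi D\tilde f\,d\omega\Bigr|\le C\|p\|_{L^\infty}\|f\|_{L^1}.$$
Where $\chi<1$, inequality (9) gives $|\tilde p^*D\tilde f|\le\operatorname{Re}(\tilde p^*K\tilde p)+C|\omega|^{\nu-1}\|\tilde f\|^2$. Hence the first term of (8) is bounded independently of $t_1$. By Lemma 3 and (2),
$$\int_0^\infty\!\!\int_0^1\langle a(t),z(t)-z(t+r)\rangle\,dr\,dt<\infty. \tag{15}$$

Let $t_j\to\infty$. A subsequence of the shifts $x(t_j+\cdot)$ converges locally uniformly to a bounded solution on $\mathbb R$. It suffices to show that this solution, which we again call $x$, is constant.

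On it the integrand of (15) vanishes identically. By (2), $a[s](t)\ne0$ then implies $z[s](t+r)=z[s](t)$ for $0\le r\le1$. Also, $\dot a[s]=0$ almost everywhere on the set where $a[s]=0$. Therefore $\langle a,\dot z\rangle=\langle T\dot z,\dot a\rangle=0$ almost everywhere. The penalty in (1) equals $\langle a,z\rangle$, so
$$\dot V_b=\langle F(x),\dot a\rangle=-\langle T\dot a,\dot a\rangle .$$
Thus $V_b$ is nonincreasing and $\dot a\in L^2(\mathbb R)$.

Since $x$ is bounded on $\mathbb R$, variation of constants in (3) gives
$$\dot x(t)=\int_0^\infty T^{-1}e^{-rT^{-1}}(I-G)\,\dot a(t-r)\,dr. \tag{16}$$
This tends to $0$ as $t\to-\infty$. By Lemma 2, $V_b(a(t))\to\min V_b$ as $t\to-\infty$. Being nonincreasing, $V_b(a(t))$ is constant. Hence $\dot a=0$, and $\dot x=0$ by (16). □

### *3.5. Oscillation Above the Threshold*

Write $\Phi[s]$ for the columns of $\Phi$ in block $s$.

**Theorem 3.** *Let $m\ge2$, $\kappa>1$, $L>L^*(\kappa)$ and $\lambda>0$, and let $l>L$ be an integer. There exist $T$, $y$ and an invertible $\Phi\in\mathbb R^{lm\times lm}$ with*
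$$\kappa(T)=\kappa,\quad\|\Phi\|^2=L,\quad\Phi[s]^\top\Phi[s]=I,\quad\|\Phi[s]^\top\Phi[s']\|\le\frac{L-1}{l-1}\ \ (s\ne s'),$$
*such that the solution with $x(0)=0$ approaches a nonconstant periodic orbit. The output $a(t)$ has no limit, both for $x(0)=0$ and for almost every $x(0)$.*

*Proof.* We first build a planar system. Let $\sigma=\sqrt\kappa$, $\Sigma=\sigma+\sigma^{-1}$ and $S=T_0^{-1}=\operatorname{diag}(\sigma,\sigma^{-1})$. Note that $L^*(\kappa)=4(\Sigma-1)/(\Sigma-2)$.

Since $\sigma^{-1}<\Sigma-1<\sigma$, there is a unit vector $e$ with $\|Se\|=\Sigma-1$. From $S^2=\Sigma S-I$ we get $e^\top Se=\Sigma-2+2/\Sigma$. Let $\phi$ be the unit vector along $e-Se/\|Se\|$. Then
$$(\phi^\top e)(\phi^\top Se)=\tfrac12\bigl(e^\top Se-\|Se\|\bigr)=-\frac{\Sigma-2}{2\Sigma}.$$

For small $\eta>0$, put
$$G_0=L\phi\phi^\top+\eta(I-\phi\phi^\top),\qquad\hat x_0=\frac{\lambda e}{1-\eta},\qquad b=\hat x_0+(G_0-I)h(\hat x_0).$$
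Consider the one-block system
$$T_0\dot x=-x-(G_0-I)h(x)+b. \tag{17}$$
Since $G_0$ is positive definite, Lemma 1 shows that $\hat x_0$ is its only equilibrium and that all trajectories are bounded.

By (4), the Jacobian at $\hat x_0$ is $A=-S(I-H+G_0H)$, with $H=ee^\top+\eta(I-ee^\top)$. We have
$$\det A=\det(H^{-1}-I+G_0)\det H>0,$$
and
$$\lim_{\eta\to0}\operatorname{tr}A=-\Sigma+e^\top Se-L(\phi^\top e)(\phi^\top Se)=\frac{\Sigma-2}{2\Sigma}\bigl(L-L^*(\kappa)\bigr)>0 .$$
For small $\eta$, both eigenvalues of $A$ thus have positive real part. So $\hat x_0$ is not a limit point of any other trajectory. By the Poincaré–Bendixson theorem, every other trajectory approaches a nonconstant periodic orbit.

To pass to $l$ blocks of length $m$, extend $T_0$ and $G_0$ by $I_{m-2}$, and extend $b$ by zeros. With $\mathbf 1\in\mathbb R^l$ the vector of ones, define
$$T=I_l\otimes T_0,\qquad G=I+\frac1{l-1}(\mathbf 1\mathbf 1^\top-I_l)\otimes(G_0-I).$$
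On vectors whose blocks are all equal, $G$ acts blockwise as $G_0$. On the orthogonal complement it acts as $I-(G_0-I)/(l-1)$. The eigenvalues of this matrix lie in $(0,2)$, because $\|G_0-I\|=L-1<l-1$. Hence $\Phi=G^{1/2}$ has all the stated properties.

Take $y=\Phi^{-1}(\mathbf 1\otimes b)$. The states whose blocks are equal and supported on the first two coordinates form an invariant plane. It contains $0$, and (3) reduces on it to (17). This proves the claim on the periodic orbit.

If $a(t)$ has a limit, then (3) shows that $x(t)$ converges, necessarily to the unique equilibrium. This does not happen for $x(0)=0$. The field is smooth near the equilibrium and has an unstable eigenvalue there. By the center-stable manifold theorem [14, Theorem III.7], the trajectories that remain near it lie in a $C^1$ manifold of positive codimension. The initial states of convergent trajectories therefore lie in countably many Lipschitz images of this null set. □

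**Corollary 1.** *Fix $m\ge2$, $\kappa>1$ and $L>0$. The outputs of all systems (3) with $\kappa(T)\le\kappa$ and $\|\Phi\|^2\le L$ approach the minimizers of (1) if and only if $L\le L^*(\kappa)$.*

*Proof.* The function $L^*$ is decreasing, so this follows from Theorems 1–3. □

**Remark 2.** Replacing $(\Phi,y,\lambda)$ by $(g\Phi,gy,g^2\lambda)$, with $g>0$, leaves the minimizers unchanged. With equal time constants, every gain $g$ gives a convergent system. With mismatch, $g^2\|\Phi\|^2\le L^*(\kappa)$ is the exact worst-case condition. It plays the role that a step size bound plays in discrete time.

## 4. Examples

The numbers below are computed from the formulas above; no simulation is used.

### *4.1. Tolerance to Mismatch*

| $\kappa$ | $1$ | $1.21$ | $2.25$ | $4$ | $9$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $L^*(\kappa)$ | $\infty$ | $444$ | $28$ | $12$ | $7$ | $\to4$ |

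Let $\Phi$ have independent $\mathcal N(0,1/M)$ entries. Then $\|\Phi\|\le1+\sqrt{N/M}+t/\sqrt M$ with probability at least $1-e^{-t^2/2}$ [15]. For the size $N=1024$, $M=200$ used in [5], the choice $t=2.8$ gives $\|\Phi\|^2<12$ with probability at least $0.98$. On that event, D-BSS converges exponentially for every input and every $T$ with $\kappa(T)\le4$.

### *4.2. Comparison to LCA*

Take one block of length two, with
$$\Phi=\begin{pmatrix}4&-8\\0.8&0.6\end{pmatrix},\qquad y=\begin{pmatrix}-8\\100\end{pmatrix},\qquad\lambda=95,\qquad T=\operatorname{diag}(1,4).$$
The minimizer is $(4,3)^\top$ and the equilibrium is $(80,60)^\top$. The Jacobian there has trace $0.216$ and positive determinant. As in Theorem 3, every other trajectory of D-BSS approaches a periodic orbit.

LCA with the same data and time constants has blocks of length one, so $\kappa(T)=1$. By Theorem 1, it converges exponentially to the Lasso solution.

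## 5. Conclusion

Block thresholding makes the dynamic solver sensitive to unequal time constants, which never prevent LCA from converging. The worst-case tolerance depends only on the ratios inside a block, and it is exactly $\|\Phi\|^2\le L^*(\kappa)$. Convergence is exponential under strict inequality, at a rate that depends on the data.

The oscillating examples have square matrices and minimizers in which every block is active. We have not determined whether block restricted isometry together with a sparse minimizer restores global convergence above the threshold.
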